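\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\fC}{\mathfrak C}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\tot}{\operatorname{tot}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Sharp Limits for Linear Combinations of\\ Stochastic Interpolation Neural Network Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
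In this paper, we determine how far the mean square rate $N^{-\alpha}$ of stochastic interpolation neural network operators (SINNOs) can be improved by combining the operators of widths $1,\dots,N$ linearly. If they share one sigmoidal function, the order cannot be improved, and we compute the best constant for fractional Brownian motion. If the sigmoidal function may depend on the width, the order does improve: for processes with stationary increments, the best combination of $K$ operators has worst-case global error of exact order $N^{-\alpha}K^{-\alpha/(2+\alpha)}$. We also find the optimal exponent on the whole mean square H\"older class. For the Ornstein--Uhlenbeck process, combining ramp operators gains exactly a factor of three asymptotically, whereas width-dependent sigmoidal functions turn the order $N^{-1}$ into $N^{-4/3}$, and no further.
\end{abstract}

\section{Introduction}

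The density theorems of Cybenko \cite{Cy} and Funahashi \cite{Fu} show that one hidden layer suffices for approximating continuous functions. Neural network operators turn this existence statement into formulas. Interpolating operators of this kind were given by Costarelli \cite{Co} for the ramp function, and by Qian and Yu \cite{QY} for a class $\mathcal A(m)$ of sigmoidal functions $\eta$. Saini and Singh \cite{SS} applied them to second-order processes. On $[0,1]$, with $m=1/2$, their SINNO of width $n$ is
\begin{equation}\label{eq:S}
\cS_n^\eta(X,t)=\sum_{k=0}^n X_{k/n}\,\varphi(nt-k),\qquad
\varphi(x)=\eta(x+\tfrac12)-\eta(x-\tfrac12).
\end{equation}
By \cite[Theorem 3.6 and Corollary 3.7]{SS}, the condition $\E|X_t-X_s|^2\le|t-s|^\alpha$ implies
\begin{equation}\label{eq:SS}
\E|\cS_n^\eta(X,t)-X_t|^2\le n^{-\alpha}.
\end{equation}
The experiments in \cite{SS} evaluate many widths, up to $100$, on the same Ornstein--Uhlenbeck (O-U) path. This suggests asking how much is gained by using all widths $n\le N$ together.

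Combining operators of different orders is a classical way to accelerate convergence. Examples are Butzer's combinations of Bernstein polynomials \cite{Bu} and Richardson extrapolation for diffusions \cite{Pa} and in learning \cite{Ba}. These methods cancel terms in an asymptotic expansion of the error, and a rough path supplies no such expansion. Averaging over partitions has been studied for smooth targets by Scott \cite{Sc} and by Arlot and Genuer \cite{AG}. Ruben et al.\ \cite{Ru} compared ensembles of small random feature models with one large model.

On the side of lower bounds, fractional Brownian motion shows that the order in \eqref{eq:SS} is optimal among methods using $n$ samples; see Seleznjev \cite{Se} and Ritter \cite{Ri}. However, the grids of widths $n\le N$ contain about $N^2$ distinct nodes. These results therefore place the error of the best combination only somewhere between $N^{-2\alpha}$ and $N^{-\alpha}$. We know of no earlier result that narrows this gap.

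\medskip
We consider the combinations $\sum_{n\le N}c_n\cS_n^{\eta_n}$, with real weights of any size that sum to one. The error is the global mean square error used in \cite{SS}. For $0<\alpha<2$ we prove the following.
\begin{enumerate}
\item[(i)] With a common sigmoidal function $\eta$, the best error for fractional Brownian motion is asymptotic to $\kappa_\alpha(\eta)N^{-\alpha}$. The constant is explicit and is bounded away from zero uniformly in $\eta$ (Theorem~\ref{thm:common}).
\item[(ii)] With arbitrary $\eta_n$ and at most $K$ non-zero weights, the optimal order for processes with stationary increments is $N^{-\alpha}K^{-\alpha/(2+\alpha)}$, for all $1\le K\le N$ (Theorem~\ref{thm:K}). Thus $K$ operators are worth one operator that is $K^{1/(2+\alpha)}$ times wider.
\item[(iii)] On the whole class covered by \eqref{eq:SS}, the optimal exponent is $\alpha+\alpha\min\{\alpha,1\}/(2+\alpha)$ (Theorem~\ref{thm:all}).
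\end{enumerate}

Several of our tools are borrowed. Lemma~\ref{lem:dec} is a version, for several grids, of the Fourier error formula of Blu and Unser \cite{BU}. Passing to logarithmic scale and factorizing a spectral density is a standard method for self-similar processes; see Nuzman and Poor \cite{NP}. M\"obius inversion is a familiar tool for systems of dilated functions \cite{HLS}.

\section{Preliminaries}

Throughout, $0<\alpha<2$ and $H=\alpha/2$. Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\alpha$ and on any parameters shown as subscripts. We put $\widehat f(y)=\int f(x)e^{-2\pi ixy}\,dx$, and likewise for measures. The M\"obius function is $\mu$ and Euler's totient is $\tot$. For every $\varepsilon>0$, a positive integer $q$ has $O_\varepsilon(q^\varepsilon)$ divisors, and $q/\tot(q)=O_\varepsilon(q^\varepsilon)$ \cite[Chapter XVIII]{HW}.

\begin{definition}
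The class $\mathcal A(m)$ consists of the non-decreasing functions $\eta$ that equal $0$ on $(-\infty,-m]$ and $1$ on $[m,\infty)$.
\end{definition}

The functions $\eta\in\mathcal A(m)$ and $\eta(2m\,\cdot)\in\mathcal A(1/2)$ generate the same SINNOs. We therefore take $m=1/2$ and define the activation function $\varphi$ by \eqref{eq:S}.

\begin{lemma}\label{lem:phi}
For $\eta\in\mathcal A(1/2)$ the following hold:
\begin{enumerate}
\item[\textnormal{(P1)}] $0\le\varphi\le1$, $\varphi(x)=0$ for $|x|\ge1$, $\sum_{k\in\Z}\varphi(x-k)=1$, and $\int\varphi=1$;
\item[\textnormal{(P2)}] $|\widehat\varphi(y)|\le|\sin\pi y|/|\pi y|$;
\item[\textnormal{(P3)}] $|\widehat\varphi(y)|\ge1/2$ for $|y|\le1/6$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sum in (P1) telescopes. Almost everywhere, $\varphi$ is the convolution of $\mathbf 1_{[-1/2,1/2]}$ with the probability measure $d\eta$. This gives $\int\varphi=1$ and (P2). For (P3), note that $\cos2\pi xy\ge1/2$ when $|x|\le1$ and $|y|\le1/6$.
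\end{proof}

\begin{definition}[Mean square H\"older classes]
Let $\cH_\alpha$ be the class of real second-order processes $(X_t)_{t\in\R}$ with $\E|X_t-X_s|^2\le|t-s|^\alpha$ for all $s,t$. Let $\cH_\alpha^{\rm st}$ be the subclass in which $\E|X_t-X_s|^2$ depends only on $t-s$.
\end{definition}

A process satisfying the inequality on $[0,1]$ extends to a member of $\cH_\alpha$ by keeping its endpoint values. For $X\in\cH_\alpha^{\rm st}$, the theorem of von Neumann and Schoenberg \cite{NS} gives a symmetric measure $\rho$ on $\R\setminus\{0\}$ such that
\[
\E|X_{t+h}-X_t|^2=\int|e^{2\pi i\lambda h}-1|^2\,d\rho(\lambda).
\]
There is no term in $h^2$, because $\alpha<2$. For a finite signed measure $\nu$ with compact support and total mass zero, it follows that
\begin{equation}\label{eq:spec}
\E\Big|\int X_{t-x}\,d\nu(x)\Big|^2
=-\frac12\iint\E|X_x-X_{x'}|^2\,d\nu(x)\,d\nu(x')
=\int|\widehat\nu|^2\,d\rho .
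\end{equation}
Averaging the H\"older condition over $0\le h\le1/M$ gives $\int\min\{1,\lambda^2/M^2\}\,d\rho\lesssim M^{-\alpha}$. Taking $M=N,2N,4N,\dots$, we obtain
\begin{equation}\label{eq:tail}
\int\min\{|\lambda/N|^2,|\lambda/N|^H\}\,d\rho(\lambda)
\lesssim\sum_{l\ge0}2^{lH}(2^lN)^{-\alpha}\lesssim N^{-\alpha}.
\end{equation}
Fractional Brownian motion $B^H\in\cH_\alpha^{\rm st}$ has $\E|B^H_t-B^H_s|^2=|t-s|^\alpha$ and
\[
d\rho=\gamma_\alpha|\lambda|^{-1-\alpha}\,d\lambda,\qquad
\gamma_\alpha=\frac{\Gamma(1+\alpha)\sin\pi H}{(2\pi)^{1+\alpha}}.
\]

We also need a classical extremal theorem. Write $p(\tau)=H/(\pi(\tau^2+H^2))$ for the Poisson kernel.

\begin{lemma}[Szeg\H o--Krein]\label{lem:SK}
Let $w\ge0$ be even and integrable on $\R$, with $\int p\log w>-\infty$. Let $P$ range over the finite sums $P(\tau)=\sum_kb_ke^{(H+i\tau)r_k}$ with $r_k\ge0$, $b_k\in\R$ and $\sum_kb_k=1$. Then
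\[
\inf_P\int|P|^2w\,d\tau=4\pi H\exp\int p\log w\,d\tau .
\]
\end{lemma}

\begin{proof}
We use standard facts about the Hardy space $\mathbb H^2$ of the upper half-plane \cite[Chapter 2]{DM}. There is an outer function $O\in\mathbb H^2$ with $|O|^2=w$ on $\R$ and $|O(iH)|^2=\exp\int p\log w$. The functions $e^{ir\tau}O(\tau)$, $r\ge0$, span a dense subspace. Every $f\in\mathbb H^2$ satisfies $\int|f|^2\ge4\pi H|f(iH)|^2$, with equality for multiples of $1/(\tau+iH)$.

Since $P(iH)=\sum b_k$, taking $f=PO$ proves the formula with complex $b_k$. As $w$ is even, replacing $P(\tau)$ by $\frac12(P(\tau)+\overline{P(-\tau)})$ does not increase the integral, and it makes the coefficients real.
\end{proof}

\section{Linear Combinations of Stochastic Interpolation Neural Network Operators}

In this section, we define the combinations and split their error into two parts. We then treat a common sigmoidal function, width-dependent sigmoidal functions, and processes without stationary increments, in this order.

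\begin{definition}
A \emph{combination of SINNOs} of width at most $N$ is an operator
\[
\cC=\sum_{n=1}^Nc_n\cS_n^{\eta_n},\qquad c_n\in\R,\quad\sum_{n=1}^Nc_n=1,\quad\eta_n\in\mathcal A(1/2).
\]
Let $\fC(N,K)$ be the set of those with at most $K$ non-zero weights, and $\fC_\eta(N)$ the set of those with $\eta_n=\eta$ for all $n$. The global mean square error is
\[
\MSE(\cC,X)=\int_0^1\E|\cC(X,t)-X_t|^2\,dt .
\]
\end{definition}

The condition $\sum c_n=1$ says that constants are reproduced. Without it, the error is unbounded on both H\"older classes.

Let $\varphi_n$ be the activation function of $\eta_n$. For $t\in[0,1]$ and $j\in\Z$, put
\[
\nu_t=\sum_nc_n\sum_{k\in\Z}\varphi_n(nt-k)\,\delta_{t-k/n},\qquad
\Phi(x)=\sum_nc_nn\varphi_n(nx),\qquad
F_j(y)=\sum_{n\mid j}c_n\widehat\varphi_n(y/n),
\]
where $1\le n\le N$. By (P1), $\nu_t$ has mass one and $\cC(X,t)=\int X_{t-x}\,d\nu_t(x)$. We call $\Phi$ the \emph{mean kernel}. Note that $F_0=\widehat\Phi$.

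\begin{lemma}[Bias and aliasing]\label{lem:dec}
The measure $\int_0^1\nu_t\,dt$ has density $\Phi$, and
\[
A(\lambda):=\int_0^1|\widehat\nu_t(\lambda)-\widehat\Phi(\lambda)|^2\,dt=\sum_{j\ne0}|F_j(\lambda+j)|^2 .
\]
For $X\in\cH_\alpha^{\rm st}$, we have $\MSE(\cC,X)=\cB+\cV$, where
\[
\cB=\int|1-\widehat\Phi|^2\,d\rho,\qquad\cV=\int A\,d\rho .
\]
\end{lemma}

\begin{proof}
Put $\psi_n(x)=\varphi_n(nx)e^{-2\pi i\lambda x}$, so that $\widehat\nu_t(\lambda)=\sum_nc_n\sum_k\psi_n(t-k/n)$. Then
\[
\int_0^1\widehat\nu_t(\lambda)e^{-2\pi ijt}\,dt
=\sum_nc_n\widehat\psi_n(j)\sum_{k=0}^{n-1}e^{-2\pi ijk/n}=F_j(\lambda+j).
\]
The case $j=0$ identifies the mean of $\nu_t$, and Parseval's identity gives the formula for $A$. For the last assertion, apply \eqref{eq:spec} to $\nu_t-\delta_0$ and integrate in $t$.
\end{proof}

The aliasing term $\cV$ is small when the weights are spread over many comparable widths.

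\begin{lemma}[Upper bound for aliasing]\label{lem:up}
Let $D\ge1$ and $0<\varepsilon<1$. Suppose that $|c_n|\le b$ for all $n$ and that $c_n=0$ for $n<N/D$. Then
\begin{equation}\label{eq:A}
A(\lambda)\lesssim_{D,\varepsilon}b^2N\min\{|\lambda/N|^2,|\lambda/N|^\varepsilon\}.
\end{equation}
In particular, $\cV\lesssim_Db^2N^{1-\alpha}$ for every $X\in\cH_\alpha^{\rm st}$.
\end{lemma}

\begin{proof}
For $j\ne0$, let $d(j)$ count the divisors of $j$ in $[N/D,N]$, and put $d(0)=0$. We first show that, for $L\ge1$ and any interval $I\subset[-LN,LN]$ of length $N$,
\begin{equation}\label{eq:div}
\sum_{j\in I}d(j)^2\lesssim_{D,\varepsilon}NL^\varepsilon .
\end{equation}
If $L^2\ge N$, then $|j|\le L^3$, and the divisor bound gives $d(j)^2\lesssim_\varepsilon L^\varepsilon$. If $L^2<N$, we count the complementary divisors, which are at most $DL$. The sum is then at most
\[
\sum_{k,k'\le DL}\Big(\frac N{\operatorname{lcm}(k,k')}+1\Big)\le N(1+\log DL)^3+D^2N .
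\]
This proves \eqref{eq:div}.

If $n\mid j$, then $|\sin(\pi(\lambda+j)/n)|=|\sin(\pi\lambda/n)|$. Hence (P2) gives
\[
\Big|\widehat\varphi_n\Big(\frac{\lambda+j}n\Big)\Big|\le\min\Big\{1,\frac{\min\{N,|\lambda|\}}{|\lambda+j|}\Big\}.
\]
Group the integers $j$ according to the conditions $lN\le\lambda+j<(l+1)N$, $l\in\Z$. If $d(j)>0$, the right-hand side is
\[
\lesssim_D\frac{\min\{1,|\lambda|/N\}}{1+|l|}.
\]
This is immediate for $|\lambda|>N/(2D)$. For $|\lambda|\le N/(2D)$, use $|j|\ge N/D$, which gives $|\lambda+j|\ge N/(2D)$. Applying \eqref{eq:div} to each group, we obtain
\[
A(\lambda)\lesssim_{D,\varepsilon}b^2N\min\{1,|\lambda/N|^2\}\sum_{l\in\Z}\frac{(1+|l|+|\lambda|/N)^\varepsilon}{(1+|l|)^2},
\]
and \eqref{eq:A} follows. For the bound on $\cV$, take $\varepsilon=H$ and use \eqref{eq:tail}.
\end{proof}

We first consider a common sigmoidal function. For $\operatorname{Re}z>0$, define the moments
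\[
M_{\rm e}(z)=\int|x|^z\varphi(x)\,dx,\qquad M_{\rm o}(z)=\int\sgn(x)|x|^z\varphi(x)\,dx .
\]
With $z=H+i\tau$, let $R(\tau)=|M_{\rm e}(z)|^2+|\tan(\pi z/2)M_{\rm o}(z)|^2$. This function is bounded. Put
\begin{equation}\label{eq:kappa}
\kappa_\alpha(\eta)=\Lambda_\alpha\exp\int p\log R\,d\tau,\qquad
\Lambda_\alpha=\frac{\Gamma(\alpha)\sin(\pi\alpha/2)}{2^\alpha\,\Gamma\big(\frac{1+\alpha}2\big)^2}.
\end{equation}

\begin{theorem}[Best constant for a common sigmoidal function]\label{thm:common}
Let $\eta\in\mathcal A(1/2)$. For every $N\ge1$ and every $\cC\in\fC_\eta(N)$,
\[
N^\alpha\MSE(\cC,B^H)\ \ge\ \kappa_\alpha(\eta)\ \ge\ \frac{\Lambda_\alpha}{4^\alpha(1+\alpha)^2}.
\]
Moreover,
\[
\lim_{N\to\infty}N^\alpha\inf_{\cC\in\fC_\eta(N)}\MSE(\cC,B^H)=\kappa_\alpha(\eta).
\]
\end{theorem}

\begin{proof}
\emph{Step 1: logarithmic scale.}
Put $G(v)=e^{-Hv}(1-\widehat\varphi(e^v))$. Since $|1-\widehat\varphi(y)|\le\min\{2,2\pi|y|\}$, we have $G\in L^1\cap L^2$. Let
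\[
\widetilde G(\tau)=\int G(v)e^{-i\tau v}\,dv,\qquad r_n=\log(N/n)\ge0,\qquad P(\tau)=\sum_nc_ne^{(H+i\tau)r_n}.
\]
The functions $|1-\widehat\Phi|$ and $|P|$ are even. Substituting $\lambda=Ne^v$ in $\cB$ and applying Plancherel's theorem, we get
\begin{equation}\label{eq:log}
N^\alpha\cB=2\gamma_\alpha\int\Big|\sum_nc_ne^{Hr_n}G(v+r_n)\Big|^2dv=\int|P|^2w\,d\tau,
\end{equation}
where $w(\tau)=\frac{\gamma_\alpha}{2\pi}\big(|\widetilde G(\tau)|^2+|\widetilde G(-\tau)|^2\big)$ is even and integrable.

\emph{Step 2: computation of $w$.}
Let $z=H+i\tau$. We have the absolutely convergent integrals
\[
\int_0^\infty\frac{1-\cos y}{y^{1+z}}\,dy=-\Gamma(-z)\cos\frac{\pi z}2,\qquad
\int_0^\infty\frac{\sin y}{y^{1+z}}\,dy=-\Gamma(-z)\sin\frac{\pi z}2 .
\]
By Fubini's theorem,
\[
\widetilde G(\tau)=-(2\pi)^z\,\Gamma(-z)\Big(M_{\rm e}(z)\cos\frac{\pi z}2+iM_{\rm o}(z)\sin\frac{\pi z}2\Big).
\]
The conjugate of $\widetilde G(-\tau)$ is the same expression with the sign of the second term reversed. The duplication and reflection formulas give
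\[
\Gamma(-z)\cos\frac{\pi z}2=-\frac{2^{-z}\sqrt\pi\,\Gamma(1-z/2)}{z\,\Gamma((1+z)/2)} .
\]
Since $\bar z=2H-z$, we also have $|\Gamma(1-z/2)|=|\Gamma(1-H+z/2)|$. The parallelogram law now yields
\[
w(\tau)=\gamma_\alpha\pi^\alpha|Q(z)|^2R(\tau),\qquad Q(z)=\frac{\Gamma(1-H+z/2)}{z\,\Gamma((1+z)/2)} .
\]

The function $Q$ is holomorphic and has no zeros on $\operatorname{Re}z\ge H$. By Stirling's formula, $\log|Q(z)|=O(\log(2+|z|))$ there. So $\log|Q|$ is the Poisson integral of its boundary values. The Poisson kernel of this half-plane at $z=\alpha$ is $p$, and $Q(\alpha)=1/(\alpha\Gamma(\frac{1+\alpha}2))$. Therefore
\begin{equation}\label{eq:value}
4\pi H\exp\int p\log w=2\pi\alpha\,\gamma_\alpha\pi^\alpha Q(\alpha)^2\exp\int p\log R=\kappa_\alpha(\eta).
\end{equation}

The function $M_{\rm e}$ is bounded and holomorphic in the same half-plane, and $R\ge|M_{\rm e}|^2$. Subharmonicity of $\log|M_{\rm e}|$ gives $\kappa_\alpha(\eta)\ge\Lambda_\alpha M_{\rm e}(\alpha)^2$. Since $0\le\varphi\le1$ and $\int\varphi=1$,
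\[
M_{\rm e}(\alpha)\ge\int_{-1/2}^{1/2}|x|^\alpha dx=\frac{2^{-\alpha}}{1+\alpha}.
\]
In particular, Lemma~\ref{lem:SK} applies. Together with \eqref{eq:log}, \eqref{eq:value} and $\MSE\ge\cB$, it proves both inequalities of the theorem.

\emph{Step 3: attainment.}
Let $\varepsilon>0$. By Lemma~\ref{lem:SK}, there are finitely many distinct $s_k\ge0$ and real $b_k$ with $\sum b_k=1$ such that
\[
2\gamma_\alpha\int\Big|\sum_kb_ke^{Hs_k}G(v+s_k)\Big|^2dv<\kappa_\alpha(\eta)+\varepsilon .
\]
Put $L=\lceil N^{2/3}\rceil$. For each $k$, give the weight $b_k/L$ to each of the $L$ largest integers not exceeding $Ne^{-s_k}$. For large $N$, these groups are disjoint and lie in $[N/D,N]$, with $D$ independent of $N$.

On the $k$th group, $r_n\to s_k$ uniformly. Translation is continuous in $L^2$, so \eqref{eq:log} gives $\limsup N^\alpha\cB\le\kappa_\alpha(\eta)+\varepsilon$. Lemma~\ref{lem:up} gives $N^\alpha\cV=O(N^{-1/3})$. This proves the limit.
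\end{proof}

We now let the sigmoidal function vary with the width. The next lemma shows that a small bias requires large weights, and that the aliasing caused by large weights cannot cancel.

\begin{lemma}[Lower bounds for bias and aliasing]\label{lem:low}
For $X=B^H$ and every combination of SINNOs,
\[
\cB\gtrsim\Big(\sum_nn|c_n|\Big)^{-\alpha},\qquad\cV\gtrsim\sum_nc_n^2\,n^{-\alpha}.
\]
\end{lemma}

\begin{proof}
Put $V=\sum n|c_n|$. By (P2), $|\widehat\Phi(\lambda)|\le V/(\pi|\lambda|)\le1/2$ for $|\lambda|\ge V$. Hence $\cB\ge\gamma_\alpha V^{-\alpha}/(2\alpha)$.

For the second bound, define, for $1\le n,j\le N$,
\[
x_n=|c_n|n^{-H},\qquad f_n(y)=c_n\widehat\varphi_n(y/n),\qquad
e_j=\Big(\int\frac{|F_j(y)|^2}{|y-j|^{1+\alpha}}\,dy\Big)^{1/2}.
\]
By Lemma~\ref{lem:dec}, $\gamma_\alpha\sum e_j^2\le\cV$. We use the seminorms
\[
\|f\|_{(n)}^2=n^{-1-\alpha}\int_{n/12}^{n/6}|f(y)|^2\,dy .
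\]
If $1\le j\le n$, then $|y-j|\le n$ on the interval of integration, so $\|F_j\|_{(n)}\le e_j$. By (P3) and (P2), respectively,
\begin{equation}\label{eq:fn}
\|f_n\|_{(n)}\ge\frac{x_n}{2\sqrt{12}},\qquad
\|f_{n/k}\|_{(n)}\le\frac4{\sqrt{12}}\,k^{-1-H}x_{n/k}\quad\text{for }k\mid n .
\end{equation}

Choose $k_0=k_0(\alpha)$ with $8\sum_{k>k_0}k^{-1-H}\le1/2$, and let $\Pi$ be the product of the primes up to $k_0$. M\"obius inversion over these primes alone gives
\[
\sum_{l\mid\gcd(n,\Pi)}\mu(l)F_{n/l}
=\sum_{k\mid n}f_{n/k}\sum_{l\mid\gcd(k,\Pi)}\mu(l)
=f_n+\sum_{\substack{k\mid n,\ k>1\\ \gcd(k,\Pi)=1}}f_{n/k}.
\]
Every $k$ in the last sum exceeds $k_0$. Taking $\|\cdot\|_{(n)}$ and using \eqref{eq:fn}, we find
\[
x_n\le7\sum_{l\mid\gcd(n,\Pi)}e_{n/l}+8\sum_{k\mid n,\ k>k_0}k^{-1-H}x_{n/k}.
\]
Now take the $\ell^2$ norm over $n\le N$. Minkowski's inequality gives
\[
\|x\|_{\ell^2}\le7\cdot2^{k_0}\|e\|_{\ell^2}+\tfrac12\|x\|_{\ell^2}.
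\]
Thus $\|x\|_{\ell^2}^2\lesssim\cV$, as claimed.
\end{proof}

The matching construction pairs operators so that their mean kernels cancel outside a short interval.

\begin{lemma}[Combinations with a narrow mean kernel]\label{lem:con}
For integers $1\le s\le N/4$, there is $\cC_{N,s}\in\fC(N,N)$ such that:
\begin{enumerate}
\item[\textnormal{(i)}] $c_n=0$ for $n\le N/2$, $|c_n|\le8/s$ for all $n$, and $\sum|c_n|\le2N/s$;
\item[\textnormal{(ii)}] $\Phi$ is a probability density supported in $|x|\le4s/N^2$.
\end{enumerate}
Consequently, for every $X\in\cH_\alpha$ and every $t$,
\begin{equation}\label{eq:bias}
\E\Big|\int(X_{t-x}-X_t)\Phi(x)\,dx\Big|^2\le(4s/N^2)^\alpha .
\end{equation}
\end{lemma}

\begin{proof}
For $0\le a<1/2$, let $\eta^{(a)}\in\mathcal A(1/2)$ equal $1/2$ on the interval $|x|<1/2-a$, $0$ to its left, and $1$ to its right. Its activation function is $\frac12(\mathbf 1_{|x|<a}+\mathbf 1_{|x|<1-a})$ almost everywhere. For $n>N/2$, put $a=s/(n+s)<1/3$ and
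\[
\mathcal P_n=\frac{n+s}s\,\cS_n^{\eta^{(a)}}-\frac ns\,\cS_{n+s}^{\eta^{(0)}} .
\]
The two weights sum to one. Since $(1-a)/n=1/(n+s)$, the mean kernel of $\mathcal P_n$ is
\[
\frac{n(n+s)}{2s}\Big(\mathbf 1_{|x|<\frac an}+\mathbf 1_{|x|<\frac{1-a}n}-\mathbf 1_{|x|<\frac1{n+s}}\Big)
=\frac{n(n+s)}{2s}\,\mathbf 1_{|x|<\frac s{n(n+s)}} .
\]
Let
\[
J=\{N-(2l+1)s-i:\ 0\le l<\lfloor N/(4s)\rfloor,\ 0\le i<s\}.
\]
Then $|J|\ge N/8$, and the pairs $\{n,n+s\}$, $n\in J$, are disjoint subsets of $(N/2,N]$. The average $\cC_{N,s}=|J|^{-1}\sum_{n\in J}\mathcal P_n$ has properties (i) and (ii). Jensen's inequality gives \eqref{eq:bias}.
\end{proof}

\begin{theorem}[Exact order for $K$ operators]\label{thm:K}
For all integers $1\le K\le N$,
\[
\inf_{\cC\in\fC(N,K)}\MSE(\cC,B^H)\ \asymp\
\inf_{\cC\in\fC(N,K)}\ \sup_{X\in\cH_\alpha^{\rm st}}\MSE(\cC,X)\ \asymp\ N^{-\alpha}K^{-\alpha/(2+\alpha)} .
\]
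\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $\cC\in\fC(N,K)$, $X=B^H$ and $V=\sum n|c_n|$. The Cauchy--Schwarz inequality gives $V^2\le KN^{2+\alpha}\sum c_n^2n^{-\alpha}$. By Lemma~\ref{lem:low},
\[
\MSE(\cC,B^H)\gtrsim V^{-\alpha}+\frac{V^2}{KN^{2+\alpha}} .
\]
If $V\le NK^{1/(2+\alpha)}$, the first term is at least $N^{-\alpha}K^{-\alpha/(2+\alpha)}$. Otherwise, the second term is.

\emph{Upper bound for $K=N$.} For $X\in\cH_\alpha^{\rm st}$, the left-hand side of \eqref{eq:bias} equals $\cB$, by \eqref{eq:spec}. Lemma~\ref{lem:up}, with $D=2$ and $b=8/s$, then gives
\[
\MSE(\cC_{N,s},X)\lesssim(s/N^2)^\alpha+s^{-2}N^{1-\alpha}.
\]
Take $s=\lceil N^{(1+\alpha)/(2+\alpha)}\rceil$, which is at most $N/4$ for $N\ge N_0(\alpha)$. Both terms are then $\lesssim N^{-\alpha-\alpha/(2+\alpha)}$. For $N<N_0(\alpha)$, a single operator suffices, by \eqref{eq:SS}.

\emph{Upper bound for $K<N$.} Take the combination just constructed with $K$ in place of $N$, and multiply each of its widths by $M=\lfloor N/K\rfloor\ge N/(2K)$. The result belongs to $\fC(N,K)$. On $[i/M,(i+1)/M]$, it is the original combination applied to $Y_u=X_{(i+u)/M}$. Since $M^HY\in\cH_\alpha^{\rm st}$, its error is
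\[
\lesssim M^{-\alpha}K^{-\alpha-\alpha/(2+\alpha)}\lesssim N^{-\alpha}K^{-\alpha/(2+\alpha)}.\qedhere
\]
\end{proof}

Finally, we remove the assumption of stationary increments. The order in \eqref{eq:SS} still improves, but the gain is smaller when $\alpha<1$.

\begin{theorem}[Optimal exponent under the H\"older condition]\label{thm:all}
Put $\alpha_*=\min\{\alpha,1\}$ and $\beta=\alpha+\alpha\alpha_*/(2+\alpha)$. For every $\varepsilon>0$ and $N\ge1$,
\[
N^{-\beta-\varepsilon}\ \lesssim_\varepsilon\ \inf_{\cC\in\fC(N,N)}\ \sup_{X\in\cH_\alpha}\MSE(\cC,X)\ \lesssim_\varepsilon\ N^{-\beta+\varepsilon}.
\]
\end{theorem}

\begin{proof}
We may assume $\varepsilon<1$. By Theorem~\ref{thm:K} and \eqref{eq:SS}, we may also assume that $N$ is large.

\emph{Upper bound.} We use $\cC_{N,s}$ and write $\|\cdot\|$ for the norm of $L^2(\Omega)$. The measure $\nu_t^\circ=\nu_t-\Phi\,dx$ is supported in $[-2/N,2/N]$ and has total variation at most $3N/s$. Fix a smooth function $\chi$ equal to $1$ on $[-2,2]$ and to $0$ outside $[-3,3]$. For fixed $t$, put
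\[
f(x)=\chi(Nx)(X_{t-x}-X_t).
\]
Then $\|f(x)\|\lesssim N^{-H}$ and $\|f(x)-f(x')\|\lesssim|x-x'|^H$. Moreover,
\[
\cC_{N,s}(X,t)-X_t=\int f\Phi\,dx+\int f\,d\nu_t^\circ ,
\]
and the first term is controlled by \eqref{eq:bias}.

Fix a Schwartz function $\zeta$ with $\widehat\zeta(0)=1$, $|\widehat\zeta|\le1$ and $\operatorname{supp}\widehat\zeta\subset[-1,1]$. Let $f_1$ be the convolution of $f$ with $N^2\zeta(N^2\,\cdot)$. Then $\sup_x\|f(x)-f_1(x)\|\lesssim N^{-\alpha}$, so
\begin{equation}\label{eq:rem}
\Big\|\int(f-f_1)\,d\nu_t^\circ\Big\|^2\lesssim s^{-2}N^{2-2\alpha}\le s^{-2}N^{2-\alpha-\alpha_*}.
\end{equation}
Fourier inversion and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:CS}
\Big\|\int f_1\,d\nu_t^\circ\Big\|^2\le
\int_{|\lambda|\le N^2}|\lambda|\,\|\widehat f(\lambda)\|^2\,d\lambda\ \cdot
\int_{|\lambda|\le N^2}\frac{|\widehat{\nu_t^\circ}(\lambda)|^2}{|\lambda|}\,d\lambda .
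\end{equation}
By Plancherel's theorem, the range $|\lambda|\le N$ contributes at most $N\int\|f\|^2\lesssim N^{-\alpha}$ to the first factor. For $M\ge N$, the same theorem gives
\[
\int_{M\le|\lambda|\le2M}\|\widehat f\|^2\,d\lambda
\le\int\big\|f\big(x+\tfrac1{4M}\big)-f(x)\big\|^2dx\lesssim N^{-1}M^{-\alpha}.
\]
Summing over $M=2^lN\le N^2$ shows that the first factor is $\lesssim N^{1-\alpha-\alpha_*}\log N$, uniformly in $t$. By \eqref{eq:A} with exponent $\varepsilon/2$, the integral of the second factor over $t\in[0,1]$ is $\lesssim_\varepsilon s^{-2}N^{1+\varepsilon/2}$. Combining \eqref{eq:bias}, \eqref{eq:rem} and \eqref{eq:CS}, we obtain
\[
\MSE(\cC_{N,s},X)\lesssim_\varepsilon(s/N^2)^\alpha+s^{-2}N^{2-\alpha-\alpha_*+\varepsilon}.
\]
The choice $s=\lceil N^{1-\alpha_*/(2+\alpha)}\rceil$ proves the upper bound.

\emph{Lower bound.} For $\alpha\ge1$, it follows from Theorem~\ref{thm:K}. Let $\alpha<1$, so that $\beta=2\alpha(1+\alpha)/(2+\alpha)$. Fix $\cC\in\fC(N,N)$ and put $\mathcal R=\sup_{X\in\cH_\alpha}\MSE(\cC,X)$. By Theorem~\ref{thm:K}, $N^\alpha\sqrt{\mathcal R}\gtrsim1$.

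Let $r=1/(2N^2)$ and $u_q=\sum_{n:\,q\mid n}c_n/n$. Consider the deterministic function
\[
g(t)=\frac12\sum_{q=2}^N\sgn(u_q)\sum_{\substack{1\le a<q\\ \gcd(a,q)=1}}\big(r-|t-a/q|\big)_+^H .
\]
Distinct fractions with denominators at most $N$ are at least $2r$ apart. So at most one summand is non-zero at any point. It follows that $g\in\cH_\alpha$, $|g|\le r^H/2$ and $g(0)=g(1)=0$. By (P1),
\[
\int_0^1\cC(g,t)\,dt=\sum_n\frac{c_n}n\sum_{k=1}^{n-1}g(k/n)=\frac{r^H}2\,U,
\qquad U:=\sum_{q=2}^N\tot(q)|u_q| .
\]
Since $|\int_0^1(\cC(g,t)-g(t))\,dt|\le\sqrt{\mathcal R}$, we get
\[
U\le1+2r^{-H}\sqrt{\mathcal R}\lesssim N^\alpha\sqrt{\mathcal R}.
\]
Also, $\sum_{q\ge1}\tot(q)u_q=\sum_nc_n=1$, so $|u_1|\le1+U$. M\"obius inversion gives $c_n/n=\sum_k\mu(k)u_{kn}$. Hence
\[
\sum_nn|c_n|\le\sum_{q\le N}|u_q|\sum_{n\mid q}n^2\le2\sum_{q\le N}q^2|u_q|
\lesssim_\varepsilon N^{1+\varepsilon}(1+U)\lesssim N^{1+\alpha+\varepsilon}\sqrt{\mathcal R}.
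\]
As $B^H\in\cH_\alpha$, Lemma~\ref{lem:low} gives $\mathcal R\gtrsim(\sum n|c_n|)^{-\alpha}$. Therefore $\mathcal R^{1+\alpha/2}\gtrsim_\varepsilon N^{-\alpha(1+\alpha+\varepsilon)}$, which implies $\mathcal R\gtrsim_\varepsilon N^{-\beta-\varepsilon}$.
\end{proof}

\begin{remark}
The following observations show which features are needed for a better order.
\begin{enumerate}
\item[(i)] \textbf{Large signed weights are needed.} By Lemma~\ref{lem:low}, $\MSE(\cC,B^H)\gtrsim(N\sum|c_n|)^{-\alpha}$. In particular, convex combinations never improve the order.
\item[(ii)] \textbf{Jumps in the sigmoidal functions are not needed.} On $[k/n,(k+1)/n]$, the operator \eqref{eq:S} equals $X_{k/n}+\eta(nt-k-\frac12)(X_{(k+1)/n}-X_{k/n})$. Replacing $\eta_n$ by $\tilde\eta_n$ therefore changes $\MSE^{1/2}$ by at most $\sum|c_n|\,\|\eta_n-\tilde\eta_n\|_{L^2}$ on $\cH_\alpha$. So Theorems~\ref{thm:K} and \ref{thm:all} also hold with $C^\infty$ sigmoidal functions.
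\item[(iii)] \textbf{Averaging in time is needed.} The function $(\frac1{2N}-|t-\frac1{2N}|)_+^H$ lies in $\cH_\alpha$ and vanishes at every node of every width $n\le N$. Every combination has squared error $(2N)^{-\alpha}$ for it at $t=1/(2N)$.
\end{enumerate}
\end{remark}

\section{Numerical Illustration}

In this section, we evaluate the constants for the ramp function $\eta_R$, whose activation function is $(1-|x|)_+$. All values come from closed formulas.

Here $M_{\rm o}=0$ and $M_{\rm e}(z)=2/((z+1)(z+2))$. As with $Q$, the function $\log|M_{\rm e}|$ is the Poisson integral of its boundary values on $\operatorname{Re}z=H$. Thus \eqref{eq:kappa} becomes
\[
\kappa_\alpha(\eta_R)=\frac{4\Lambda_\alpha}{(1+\alpha)^2(2+\alpha)^2}.
\]
For a single ramp operator applied to $B^H$, the mean square error at relative position $u$ in a cell is $N^{-\alpha}\big((1-u)u^\alpha+u(1-u)^\alpha-u(1-u)\big)$. Integration gives the classical value
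\[
N^\alpha\MSE(\cS_N^{\eta_R},B^H)=\frac2{(1+\alpha)(2+\alpha)}-\frac16 .
\]
Table~\ref{tab} compares the two constants and lists the exponents from Theorems~\ref{thm:K} and \ref{thm:all}.

\begin{table}[ht]
\centering
\begin{tabular}{cccccc}
\toprule
&\multicolumn{3}{c}{Ramp: coefficient of $N^{-\alpha}$ for $B^H$}&\multicolumn{2}{c}{Best exponent in $\fC(N,N)$}\\
\cmidrule(lr){2-4}\cmidrule(lr){5-6}
$\alpha$&one operator&best combination&ratio&on $\cH_\alpha^{\rm st}$&on $\cH_\alpha$\\
\midrule
$1/2$&$0.3667$&$0.1679$&$2.18$&$7/10$&$3/5$\\
$1$&$1/6$&$1/18$&$3$&$4/3$&$4/3$\\
$3/2$&$0.0619$&$0.0141$&$4.39$&$27/14$&$27/14$\\
\bottomrule
\end{tabular}
\caption{Gains from combining the SINNOs of widths at most $N$, as $N\to\infty$.}
\label{tab}
\end{table}

\section{Application}

In this section, we apply the results to the test process of \cite{SS}, the O-U process
\[
dX_t=-\theta X_t\,dt+\sigma\,dW_t,\qquad X_0=0,\qquad t\in[0,T],
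\]
where $\theta,\sigma>0$. The nodes are now $kT/n$, and $\MSE$ denotes the average over $[0,T]$.

\begin{theorem}[Optimal combinations for the O-U process]\label{thm:OU}
As $N\to\infty$,
\[
\MSE(\cS_N^{\eta_R},X)\sim\frac{\sigma^2T}{6N},\qquad
\inf_{\cC\in\fC_{\eta_R}(N)}\MSE(\cC,X)\sim\frac{\sigma^2T}{18N}.
\]
Moreover, for all $1\le K\le N$,
\[
\inf_{\cC\in\fC(N,K)}\MSE(\cC,X)\asymp_{\theta,\sigma,T}N^{-1}K^{-1/3}.
\]
\end{theorem}

\begin{proof}
By scaling, we may take $T=\sigma=1$. The error at $t$ is $\int_0^1h_t\,dX$, where
\[
h_t=\sum_nc_n\sum_{k=0}^n\varphi_n(nt-k)\mathbf 1_{[0,k/n]}-\mathbf 1_{[0,t]} .
\]
Let $\mathcal Jg(u)=\int_u^1g$. This is a Volterra operator, so $I+\theta\mathcal J$ is invertible on $L^2(0,1)$. From $dW=dX+\theta X\,du$, we get $\int g\,dW=\int(g+\theta\mathcal Jg)\,dX$. With $g_t=(I+\theta\mathcal J)^{-1}h_t$, the It\^o isometry gives
\[
\MSE(\cC,X)=\int_0^1\|g_t\|_2^2\,dt,\qquad\MSE(\cC,W)=\int_0^1\|h_t\|_2^2\,dt .
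\]
The two errors are therefore comparable, uniformly in $\cC$. The last assertion follows from Theorem~\ref{thm:K} with $\alpha=1$.

The process $Y=X-W$ satisfies $\E|Y_t-Y_s|^2\lesssim_\theta|t-s|^2$. The combinations in Step~3 of the proof of Theorem~\ref{thm:common} have bounded $\sum|c_n|$ and widths at least $N/D$. So their $\MSE$ on $Y$ is $O(N^{-2})$, and the same holds for $\cS_N^{\eta_R}$. The Brownian constants $1/6$ and $1/18$ now give the first relation and the upper bound in the second.

For the lower bound, let $\cC\in\fC_{\eta_R}(N)$ and extend $h_t$ by zero outside $[0,1]$. Then $h_t(t+x)=\nu_t((-\infty,-x])-\mathbf 1_{x\le0}$. By Lemma~\ref{lem:dec}, for $0<|x|\le1/N$,
\[
\int_0^1h_t(t+x)\,dt=\sgn(x)\int_{|x|}^\infty\Phi=\frac{\sgn x}2\sum_nc_n(1-n|x|)^2 .
\]
The polynomial $q(x)=9-36x+30x^2$ satisfies $\int_0^1q=1$, $\int_0^1xq=\int_0^1x^2q=0$ and $\int_0^1q^2=9$. For $u\in[0,1]$, put
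\[
Z_t(u)=N\sgn(u-t)\,q(N|u-t|)\,\mathbf 1_{|u-t|\le1/N}.
\]
Then $\int_0^1\langle h_t,Z_t\rangle\,dt=\sum c_n=1$. Also $\|Z_t\|_2^2\le18N$ and $\|\mathcal J^*Z_t\|_2\le\|Z_t\|_1\le6$. Hence
\[
1=\int_0^1\langle g_t,Z_t+\theta\mathcal J^*Z_t\rangle\,dt\le\MSE(\cC,X)^{1/2}\big(\sqrt{18N}+6\theta\big),
\]
which completes the proof.
\end{proof}

For $\theta=0$, the last argument recovers the lower bound $1/(18N)$ for Brownian motion without Lemma~\ref{lem:SK}. For $T=10$, $\sigma=1$ and $N=10$, the first formula of Theorem~\ref{thm:OU} has leading term $0.167$. The three simulated values in \cite[Table 2]{SS} are $0.187$, $0.181$ and $0.165$.

\section{Conclusion}

We have determined how much linear combinations can improve the mean square rate of SINNOs. A common sigmoidal function yields at most a constant factor, described exactly by \eqref{eq:kappa}. Width-dependent sigmoidal functions yield a power of $N$. For processes with stationary increments, $K$ operators reduce the worst-case error by a factor of exact order $K^{\alpha/(2+\alpha)}$. A single operator with $KN$ neurons would reduce it by $K^\alpha$. Combinations therefore help when the resolution of each grid is limited, rather than the total number of neurons.

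Two questions remain open. On the whole class $\cH_\alpha$, we have found the exponent but not a possible factor $N^{o(1)}$. Also, the lower bounds in Theorems~\ref{thm:K} and \ref{thm:all} concern one operator for each width, and they do not cover combinations that use the same width with several sigmoidal functions.

\begin{thebibliography}{99}

\bibitem{Cy} G. Cybenko. Approximation by superpositions of a sigmoidal function. \emph{Math. Control Signals Systems}, 2:303--314, 1989.

\bibitem{Fu} K. Funahashi. On the approximate realization of continuous mappings by neural networks. \emph{Neural Networks}, 2:183--192, 1989.

\bibitem{Co} D. Costarelli. Interpolation by neural network operators activated by ramp functions. \emph{J. Math. Anal. Appl.}, 419:574--582, 2014.

\bibitem{QY} Y. Qian and D. Yu. Rates of approximation by neural network interpolation operators. \emph{Appl. Math. Comput.}, 418:126781, 2022.

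\bibitem{SS} S. Saini and U. Singh. Constructive approximation of random process via stochastic interpolation neural network operators. arXiv:2512.24106, 2025.

\bibitem{Bu} P. L. Butzer. Linear combinations of Bernstein polynomials. \emph{Canad. J. Math.}, 5:559--567, 1953.

\bibitem{Pa} G. Pag\`es. Multi-step Richardson--Romberg extrapolation: remarks on variance control and complexity. arXiv:math/0612523, 2006.

\bibitem{Ba} F. Bach. On the effectiveness of Richardson extrapolation in machine learning. arXiv:2002.02835, 2020.

\bibitem{Sc} D. W. Scott. Averaged shifted histograms: effective nonparametric density estimators in several dimensions. \emph{Ann. Statist.}, 13:1024--1040, 1985.

\bibitem{AG} S. Arlot and R. Genuer. Analysis of purely random forests bias. arXiv:1407.3939, 2014.

\bibitem{Ru} B. S. Ruben, W. L. Tong, H. T. Chaudhry, and C. Pehlevan. No free lunch from random feature ensembles: scaling laws and near-optimality conditions. ICML, 2025. arXiv:2412.05418.

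\bibitem{Se} O. Seleznjev. Large deviations in the piecewise linear approximation of Gaussian processes with stationary increments. \emph{Adv. Appl. Probab.}, 28:481--499, 1996.

\bibitem{Ri} K. Ritter. \emph{Average-Case Analysis of Numerical Problems}. Lecture Notes in Mathematics 1733, Springer, 2000.

\bibitem{BU} T. Blu and M. Unser. Quantitative Fourier analysis of approximation techniques: Part I, interpolators and projectors. \emph{IEEE Trans. Signal Process.}, 47:2783--2795, 1999.

\bibitem{NP} C. J. Nuzman and H. V. Poor. Linear estimation of self-similar processes via Lamperti's transformation. \emph{J. Appl. Probab.}, 37:429--452, 2000.

\bibitem{HLS} H. Hedenmalm, P. Lindqvist, and K. Seip. A Hilbert space of Dirichlet series and systems of dilated functions in $L^2(0,1)$. \emph{Duke Math. J.}, 86:1--37, 1997.

\bibitem{HW} G. H. Hardy and E. M. Wright. \emph{An Introduction to the Theory of Numbers}. Fifth edition, Oxford University Press, 1979.

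\bibitem{NS} J. von Neumann and I. J. Schoenberg. Fourier integrals and metric geometry. \emph{Trans. Amer. Math. Soc.}, 50:226--251, 1941.

\bibitem{DM} H. Dym and H. P. McKean. \emph{Gaussian Processes, Function Theory, and the Inverse Spectral Problem}. Academic Press, 1976.

\end{thebibliography}

\end{document}
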